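# On the Principal Angles That Limit Prediction from a Perturbed Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The length-$L$ trajectories of a linear time-invariant (LTI) system form a subspace, and data-driven predictors work from an estimate of it. Error bounds in the gap or chordal distance need every principal angle between the two subspaces to be small. We determine which angles actually matter. Consider a minimal system with lag $\ell$ and controllability index $c$, an estimate of the correct dimension, and an exact initial trajectory. Let $s_1\ge s_2\ge\cdots$ be the sines of the angles, let $N=L-\ell$, and set
$$\rho=\min_{0\le k<N/2}\Big(\frac{N}{N-2k}\Big)^{\ell+c}s_{k+1}.$$
We construct a predictor, which uses $\ell$ and $c$ and solves a nonconvex problem, whose relative error is $O(\rho)$ for small $\rho$. No predictor has a better worst-case order. The constants depend on the system and the prediction horizon, but not on $L$. In particular, a perturbation confined to fewer than $N/2$ angles can be removed exactly, whereas $\lceil N/2\rceil$ arbitrary angles make the worst-case error infinite. We also give a polynomial-time algorithm for this exact correction, which accepts estimates of any dimension.

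## I. Introduction

Behavioral systems theory describes an LTI system over a finite horizon by its subspace of trajectories [1]. Given this subspace, the subspace predictor [2] computes future outputs from a past trajectory and a future input. In applications the subspace is estimated, and the position of the estimate relative to the truth is described by their principal angles. The gap [3] records the largest angle, and the chordal distance [4] aggregates all of them.

Jin and Coulson [5] recently proved that the subspace predictor is locally Lipschitz in the chordal distance. Other guarantees are stated in terms of the size of the noise in a data matrix [6]–[8]. These results concern perturbations that are small in every direction. For instance, the bounds in [5] need a chordal distance of at most $1/(2\sqrt2)$, which a single corrupted basis vector can violate. One such vector can also make the error of the subspace predictor arbitrarily large (Section IV). It is not clear, however, that the information needed for prediction has then been lost. This leads us to ask which principal angles limit the accuracy of the *best* predictor.

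We make two contributions. First, Theorem 1 gives matching upper and lower bounds in terms of the whole sequence of angles. The upper bound holds whenever the number $\rho$ above is small, even if many of the angles are right angles. Second, Theorem 2 recovers a minimal system exactly, by linear algebra, from any estimate in which fewer than $L-\ell$ dimensions in total have been inserted or deleted. This radius is sharp for every minimal system. Proposition 1 adds a convex predictor for the case where a small fraction of the angles are large.

Several ideas come from elsewhere. Correcting inserted and deleted dimensions is the subspace coding problem of Koetter and Kschischang [9], and solution spaces of scalar recurrences over finite fields were studied as such codes in [10]. Fitting a block-Toeplitz matrix to an estimated subspace by least squares is classical in blind identification [11]. We replace the sum of squares by order statistics, in the spirit of least median of squares [12]. Identification under outliers, as in [13], [14], assumes that the corruption is sparse in time. Here the corrupted directions are arbitrary and only their span with the remaining data is available.

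Section II states the problem, Section III proves the results, and Section IV works through an example.

*Notation:* We write $w_{[i,j]}$ for the stacked vector $(w(i),\dots,w(j))$. The Euclidean and spectral norms are $\|\cdot\|$, the nuclear norm is $\|\cdot\|_*$, and singular values are ordered $\sigma_1\ge\sigma_2\ge\cdots$. We use the inequalities [15, Ch. 3]
$$\sigma_{j+k+1}(X+Y)\le\sigma_{j+1}(X)+\sigma_{k+1}(Y),\qquad \sigma_j(XYZ)\le\|X\|\,\sigma_j(Y)\,\|Z\|.$$
The set of $r$-dimensional subspaces of $\mathbb R^d$ is $\mathrm{Gr}(d,r)$, and $P_{\mathbf U}$ is the orthogonal projector onto $\mathbf U$. For $\mathbf U,\hat{\mathbf U}\in\mathrm{Gr}(d,r)$, the sines of the principal angles, in decreasing order, are
$$s_j(\hat{\mathbf U},\mathbf U)=\sigma_j\big((I-P_{\hat{\mathbf U}})P_{\mathbf U}\big)=\sigma_j\big((I-P_{\mathbf U})P_{\hat{\mathbf U}}\big),$$
with $s_j=0$ for $j>r$. The gap is $s_1$ and the chordal distance is $(\sum_j s_j^2)^{1/2}$. A block vector $f=(f_0,f_1,\dots)$ is identified with the polynomial row $f(z)=\sum_t f_t^\top z^t$, where $z$ acts on sequences as the forward shift.

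## II. Problem Statement

Consider a minimal (controllable and observable) system
$$\Sigma:\qquad x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\tag{1}$$
with $n\ge1$ states, $m$ inputs and $p$ outputs. Put $w=(u,y)$ and $q=m+p$. The *lag* $\ell$ is the least $j$ for which $\mathcal O_j=[C^\top\ \cdots\ (CA^{j-1})^\top]^\top$ has rank $n$. The *controllability index* $c$ is the least $j$ for which $\mathcal C_j=[B\ \cdots\ A^{j-1}B]$ has rank $n$. Two minimal systems have the same *type* if they share $m,p,n,\ell,c$.

The restricted behavior $\mathcal B_L\subset\mathbb R^{qL}$ is the set of trajectories $w_{[0,L-1]}$ of (1). We use the following standard facts [1], [16, Ch. 6].

**Lemma 1.** Call $R=[R_u\ R_y]\in\mathbb R[z]^{p\times q}$ *reduced* if its rows $R_i$ have degrees $\ell_1\ge\dots\ge\ell_p\ge0$ and its matrix $[E_u\ E_y]$ of leading row coefficients has $E_y$ invertible.

(a) The trajectories of an observable system are the solutions of $R(z)w=0$ for some reduced $R$, and every reduced $R$ arises in this way. The system has order $n=\sum_i\ell_i$, lag $\ell_1$, transfer function $-R_y^{-1}R_u$ and feedthrough $-E_y^{-1}E_u$.

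(b) For $L\ge\ell_1$, we have $\dim\mathcal B_L=mL+n$, and the rows $z^tR_i$ with $0\le t<L-\ell_i$ form a basis of $\mathcal B_L^\perp$.

(c) If the system is controllable, then $R$ has a polynomial right inverse. In particular, $R(\lambda)$ has full row rank for every $\lambda$.

Let $T_{\rm ini}\ge\ell$ and $T_{\rm f}\ge1$, and write
$$L=T_{\rm ini}+T_{\rm f},\qquad N=L-\ell,\qquad \nu=\ell+c,\qquad r=mL+n,\qquad \mathbf U=\mathcal B_L .$$
A vector $b=(u_{\rm ini},u,y_{\rm ini})$ is *admissible* if $(u_{\rm ini},y_{\rm ini})$ is a trajectory of length $T_{\rm ini}$ and $u\in\mathbb R^{mT_{\rm f}}$. It then determines the future output $y_\Sigma(b)\in\mathbb R^{pT_{\rm f}}$.

**Definition 1.** A *predictor* is any map $(\hat{\mathbf U},b)\mapsto\hat y\in\mathbb R^{pT_{\rm f}}$. The *subspace predictor* is $\hat y=\hat U_{y_{\rm f}}\hat M^\dagger b$. Here $\hat U$ is an orthonormal basis of $\hat{\mathbf U}$, the block $\hat U_{y_{\rm f}}$ consists of its future-output rows, and $\hat M$ consists of the rows corresponding to $b$.

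**Problem 1.** Suppose it is known that $s_j(\hat{\mathbf U},\mathbf U)\le\delta_j$ for all $j$. As a function of the sequence $\delta$, what is the smallest worst-case error $\|\hat y-y_\Sigma(b)\|/\|b\|$ that a predictor can guarantee?

## III. Optimal Prediction Error Bound

For a nonincreasing nonnegative sequence $\delta$, define
$$\rho(\delta)=\min_{0\le k<N/2}\omega_k\,\delta_{k+1},\qquad \omega_k=\Big(\frac N{N-2k}\Big)^{\nu}.\tag{2}$$
Thus the $k$ largest entries may be discarded at the price of a factor $\omega_k$. We write $\rho(\hat{\mathbf U},\mathbf U)$ for (2) applied to the sines $s_j(\hat{\mathbf U},\mathbf U)$.

A vector $f\in\mathbb R^{q(\ell+1)}$ is a candidate difference equation. Its shifts form the matrix $T_f\in\mathbb R^{N\times qL}$ given by
$$(T_fw)(t)=f^\top w_{[t,t+\ell]},\qquad 0\le t<N,$$
and $\|T_f\|\le\sqrt{\ell+1}\,\|f\|$. We measure the misfit of $f$ on $\hat{\mathbf U}$ by
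$$\psi(f)=\min_{0\le k<N/2}\omega_k\,\sigma_{k+1}(T_fP_{\hat{\mathbf U}}).$$

**Definition 2.** Choose $\hat{\mathbf V}\in\mathrm{Gr}\big(q(\ell+1),\,m(\ell+1)+n\big)$ to minimize
$$\max\{\psi(f): f\perp\hat{\mathbf V},\ \|f\|=1\}.\tag{3}$$
A minimizer exists by continuity and compactness. The *trimmed predictor* $\mathcal S^{\rm tr}(\hat{\mathbf U},b)$ applies the one-step subspace predictor of $\hat{\mathbf V}$, with past length $\ell$, recursively $T_{\rm f}$ times.

**Theorem 1.** Consider the minimal system (1) and fix $T_{\rm f}$. There is a constant $K$, depending only on $\Sigma$ and $T_{\rm f}$, such that the following hold for every $T_{\rm ini}\ge\ell$.

(i) If $\hat{\mathbf U}\in\mathrm{Gr}(qL,r)$ and $\rho(\hat{\mathbf U},\mathbf U)\le1/K$, then every admissible $b$ satisfies
$$\|\mathcal S^{\rm tr}(\hat{\mathbf U},b)-y_\Sigma(b)\|\le K\,\rho(\hat{\mathbf U},\mathbf U)\,\|b\|.$$

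(ii) Let $1\ge\delta_1\ge\dots\ge\delta_r\ge0$. There are a system $\Sigma'$ of the same type, with restricted behavior $\mathbf U'$, an estimate $\hat{\mathbf U}\in\mathrm{Gr}(qL,r)$, and a unit vector $b$ admissible for both systems, such that
$$s_j(\hat{\mathbf U},\mathbf U)\le\delta_j,\quad s_j(\hat{\mathbf U},\mathbf U')\le\delta_j\quad\text{for all }j,\qquad \|y_\Sigma(b)-y_{\Sigma'}(b)\|\ge\rho(\delta)/K .$$

(iii) If $\delta_j=1$ for $j\le\lceil N/2\rceil$, then the output difference in (ii) can be made arbitrarily large, even when all other $\delta_j$ vanish.

In (ii) a predictor receives the same data from both systems, so it errs by at least $\rho(\delta)/(2K)$ on one of them. The proof shows that $\Sigma'$ approaches $\Sigma$ as $\rho(\delta)\to0$, and that the constant in (i) is uniform over nearby systems of the same type. In this local minimax sense, Theorem 1 answers Problem 1.

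The trimmed predictor does not use $\delta$, so it is optimal for all the uncertainty models below at once. The first three rows apply when the listed error is sufficiently small.

| Information on $\hat{\mathbf U}$ | Optimal relative error, up to constants |
|---|---|
| gap $\le\kappa$ | $\kappa$ |
| chordal distance $\le\kappa$ | $\kappa/\sqrt N$ |
| $s_{k+1}\le\kappa$, with $2k<N$ | $\kappa\,\big(N/(N-2k)\big)^{\ell+c}$ |
| $s_{k+1}=0$, with $2k\ge N$ | $\infty$ |

For the second row, $k=\lfloor N/4\rfloor$ gives $\rho\le2^{\nu+1}\kappa/\sqrt N$, and $N$ entries equal to $\kappa/\sqrt N$ give the lower bound. The last two rows locate the breakdown point and show that the sensitivity grows with exponent exactly $\ell+c$ as it is approached.

The third row covers grossly corrupted data. Let $X$ be a basis matrix of $\mathbf U$, and let $\hat{\mathbf U}=\operatorname{im}(X+E+Z)$ have dimension $r$, with $\operatorname{rank}E\le k$. Since $(I-P_{\hat{\mathbf U}})X=-(I-P_{\hat{\mathbf U}})(E+Z)$, we have $s_{k+1}\le\|Z\|/\sigma_{\min}(X)$, however large $E$ is.

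The proof of Theorem 1, given in Section III-D, uses three lemmas. From now on $P=P_{\mathbf U}$, $\hat P=P_{\hat{\mathbf U}}$ and $\mathbf V=\mathcal B_{\ell+1}$.

### A. Singular values of convolution matrices

For a real polynomial $\phi$ of degree at most $\nu$, let $\Gamma_\phi\in\mathbb R^{N\times(N+\nu)}$ have rows $\phi,z\phi,\dots,z^{N-1}\phi$. The next lemma combines discrete Fourier analysis with an elementary estimate of Cartan–Remez type.

**Lemma 2.** For $0\le k<N$,
$$\sigma_{k+1}(\Gamma_\phi)\ge\Big(\frac{N-k}{\nu(\nu+1)N}\Big)^{\nu}\|\phi\|,\qquad \sigma_{k+1}\big(\Gamma_{(z-1)^\nu}\big)\le\Big(\frac{\pi(\nu+1)(N-k)}N\Big)^{\nu}.$$

*Proof.* Put $j=N-k$ and $N'=N+\nu\le(\nu+1)N$. A *grid* is a set of $N'$ equally spaced points on the unit circle. For any grid and any complex polynomial $a$ of degree less than $N$, Parseval's identity gives
$$\|a\|^2=\frac1{N'}\sum_\zeta|a(\zeta)|^2,\qquad\|\Gamma_\phi^\top a\|^2=\frac1{N'}\sum_\zeta|\phi(\zeta)|^2|a(\zeta)|^2.\tag{4}$$

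For the lower bound, write $\phi=\phi_0\prod_i(z-\alpha_i)\neq0$ and fix $0<\beta<j/(\nu N')$. Call $\zeta$ *bad* if its angular distance to some $\arg\alpha_i$ is less than $\pi\beta$, where $\arg0=0$. Bad points occupy a fraction at most $\nu\beta<j/N'$ of the circle. By averaging over rotations, some grid has at most $j-1$ bad points.

If $\theta\in[0,\pi]$ is the angular distance from $\zeta$ to $\arg\alpha$, then
$$|\zeta-\alpha|^2=(1-|\alpha|)^2\cos^2\tfrac\theta2+(1+|\alpha|)^2\sin^2\tfrac\theta2\ge(1+|\alpha|)^2(\theta/\pi)^2.$$
Hence, at every point that is not bad,
$$|\phi(\zeta)|\ge\beta^\nu|\phi_0|\prod_i(1+|\alpha_i|)\ge\beta^\nu\max_{|z|=1}|\phi(z)|\ge\beta^\nu\|\phi\|.$$
The polynomials $a$ that vanish at the bad grid points form a space of dimension at least $N-j+1=k+1$. By (4) and the Courant–Fischer theorem, $\sigma_{k+1}(\Gamma_\phi)\ge\beta^\nu\|\phi\|$. Now let $\beta\to j/(\nu N')$.

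For the upper bound, use the grid of roots of unity and require $a$ to vanish at the $k$ points farthest from $1$. This imposes $k$ linear conditions. The other $j+\nu$ points satisfy $|\zeta-1|\le\pi(j+\nu)/N'\le\pi(\nu+1)j/N$. Apply (4) and the Courant–Fischer theorem again. ∎

### B. A false equation fails in many directions

Controllability forces an incorrect difference equation to be violated on an $N$-dimensional space of trajectories, as the next lemma quantifies.

**Lemma 3.** There is $\mu>0$, depending only on $\Sigma$, such that for all $L>\ell$, $f\in\mathbb R^{q(\ell+1)}$ and $0\le k<N$,
$$\sigma_{k+1}(T_fP)\ge\mu\Big(\frac{N-k}N\Big)^\nu\|P_{\mathbf V}f\|.$$

*Proof.* For $i=1,\dots,m$, start from $x(0)=0$, apply $u(0)=e_i$, and choose $u(1),\dots,u(c)$ of least norm so that $x(c+1)=0$. Extending by zero gives a trajectory $g_i$ on $\mathbb Z$ supported in $[0,c]$.

The windows $(g_i)_{[c-s,\,c-s+\ell]}$, for $1\le i\le m$ and $0\le s\le\nu$, span $\mathbf V$. Indeed, by controllability every element of $\mathbf V$ is the window $[0,\ell]$ of a trajectory with $x(-c)=0$. Subtracting multiples of $g_i(\cdot-t)$ for $t=-c,\dots,\ell$ in turn makes its input zero on $[-c,\ell]$. Its output is then zero there too. Consequently the polynomials
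$$\phi_i(z)=\sum_{s=0}^{\nu}f^\top(g_i)_{[c-s,\,c-s+\ell]}\,z^s$$
satisfy $\max_i\|\phi_i\|\ge\mu_0\|P_{\mathbf V}f\|$, where $\mu_0>0$ depends only on $\Sigma$.

Let $Z_i$ have the columns $(g_i)_{[c-s,\,c-s+L-1]}$ for $0\le s<N+\nu$. These columns lie in $\mathbf U$, so $T_fPZ_i=T_fZ_i=\Gamma_{\phi_i}$. As a section of a convolution operator, $Z_i$ has norm at most $\sum_t\|g_i(t)\|$, which does not depend on $L$. Since $\sigma_{k+1}(T_fP)\ge\sigma_{k+1}(\Gamma_{\phi_i})/\|Z_i\|$, the claim follows from Lemma 2. ∎

### C. A least distinguishable family of systems

Next we change the feedthrough of (1) while keeping most principal angles as small as Lemma 3 allows.

**Lemma 4.** There are observable systems $\Sigma_\epsilon$, $\epsilon\in\mathbb R$, of order $n$ and lag $\ell$, with $\Sigma_0=\Sigma$, and a constant $K_1$, such that the following hold.

(a) The Markov parameters of $\Sigma_\epsilon$ are polynomials in $\epsilon$, and its feedthrough is $D+\epsilon\Delta$ with $\Delta\ne0$.

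(b) For all but finitely many $\epsilon$, the system $\Sigma_\epsilon$ is minimal and has the type of $\Sigma$.

(c) For all $L>\ell$ and all $\epsilon$, its restricted behavior $\mathbf U_\epsilon$ satisfies $s_{N+1}(\mathbf U_\epsilon,\mathbf U)=0$. If $|\epsilon|\le1/K_1$, then also
$$s_{k+1}(\mathbf U_\epsilon,\mathbf U)\le K_1|\epsilon|\Big(\frac{N-k}N\Big)^\nu,\qquad0\le k<N.$$

*Proof.* By the definition of $c$, there is a row $h$ with $hA^jB=0$ for $0\le j\le c-2$ and $hA^{c-1}B\ne0$. Put $\xi=hx$. For $0\le j\le\nu$, the value $\xi(t+j)$ is a linear function of $x(t)$ and $u(t),\dots,u(t+j-c)$. Moreover, $x(t)$ is a linear function of $w_{[t,t+\ell-1]}$. So there are vectors $\chi_j$ with
$$\xi(t+j)=\chi_j^\top w_{[t,t+\ell]}$$
along every trajectory of $\Sigma$. No $\chi_j$ involves $y(t+\ell)$. Only $\chi_\nu$ involves $u(t+\ell)$, with coefficient $hA^{c-1}B$. Put $f=\sum_j\binom\nu j(-1)^{\nu-j}\chi_j$, so that
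$$f(z)w=(z-1)^\nu\xi\qquad\text{along trajectories of }\Sigma.\tag{5}$$

Take a reduced $R$ for $\Sigma$ and replace its first row, which has degree $\ell$, by $R_1+\epsilon f$. The row degrees and $E_y$ are unchanged. By Lemma 1(a), this defines an observable system $\Sigma_\epsilon$ of order $n$ and lag $\ell$.

(a) The new equations express $E_yy(t)$ through $u(t)$ and earlier samples, with coefficients affine in $\epsilon$. The impulse response is therefore polynomial in $\epsilon$. Lemma 1(a) gives $\Delta=-E_y^{-1}e_1hA^{c-1}B\neq0$.

(b) The product $\mathcal O^\epsilon_\ell\mathcal C^\epsilon_c$ is a Hankel matrix of Markov parameters and has rank $n$ at $\epsilon=0$. By (a), it has rank $n$ for all but finitely many $\epsilon$. For those values, $\Sigma_\epsilon$ is controllable with index at most $c$.

For the reverse inequality, let $c\ge2$, and take any input supported in $[0,c-2]$ that drives $\Sigma$ from $x(0)=0$ to $x(c-1)=0$. Along the resulting trajectory, extended by zero, we have $\xi\equiv0$. By (5), it is also a trajectory of $\Sigma_\epsilon$. By observability, the state of $\Sigma_\epsilon$ then vanishes at times $0$ and $c-1$. Thus $\ker\mathcal C_{c-1}\subseteq\ker\mathcal C^\epsilon_{c-1}$, and so $\operatorname{rank}\mathcal C^\epsilon_{c-1}<n$.

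(c) Let $\mathbf W\subset\mathbb R^{qL}$ be the subspace annihilated by the rows $z^tR_i$ with $i\ge2$ and $0\le t<L-\ell_i$. By Lemma 1(b),
$$\dim\mathbf W=r+N,\qquad\mathbf U_\epsilon=\mathbf W\cap\ker(T_{R_1}+\epsilon T_f).\tag{6}$$
Hence $\dim(\mathbf U\cap\mathbf U_\epsilon)\ge r-N$, which gives $s_{N+1}=0$.

Let $Y(z)$ be the first column of a polynomial right inverse of $R$. For $a\in\mathbb R^N$, extended by zero, put $Ja=(Y(z)a)_{[0,L-1]}$. Then $J$ maps into $\mathbf W$, we have $T_{R_1}J=I$, and $\|J\|$ is bounded independently of $L$. Suppose $|\epsilon|\|T_f\|\|J\|\le1/2$. The matrix
$$P-\epsilon J(I+\epsilon T_fJ)^{-1}T_fP$$
maps into $\mathbf W$ and is annihilated by $T_{R_1}+\epsilon T_f$. It therefore maps into $\mathbf U_\epsilon$. Multiplying it by $I-P_{\mathbf U_\epsilon}$ gives
$$s_{k+1}(\mathbf U_\epsilon,\mathbf U)\le2|\epsilon|\,\|J\|\,\sigma_{k+1}(T_fP).$$

By (5), $T_fP=\Gamma_{(z-1)^\nu}\Xi$, where $\Xi w$ lists the values $\xi(0),\dots,\xi(N+\nu-1)$ determined by the trajectory $Pw$. The rows of $\Xi$ are selected from those of the matrices $T_{\chi_j}P$. Hence $\|\Xi\|\le\sqrt{\ell+1}\sum_j\|\chi_j\|$, and Lemma 2 completes the proof. ∎

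### D. Proof of Theorem 1

*Part (i).* Write $s_j=s_j(\hat{\mathbf U},\mathbf U)$ and $\rho=\rho(\hat{\mathbf U},\mathbf U)$. A unit vector $f\perp\mathbf V$ satisfies $T_f=T_f(I-P)$. Hence $\sigma_j(T_f\hat P)\le\sqrt{\ell+1}\,s_j$ for all $j$, and $\psi(f)\le\sqrt{\ell+1}\,\rho$. Since $\mathbf V$ is a competitor in (3), the same bound on $\psi(f)$ holds for every unit $f\perp\hat{\mathbf V}$.

Fix such an $f$. Let $j$ and $k$ attain the minima that define $\psi(f)$ and $\rho$, respectively, and note that $j+k<N$. From $T_fP=T_f\hat PP+T_f(I-\hat P)P$ we obtain
$$\sigma_{j+k+1}(T_fP)\le\sqrt{\ell+1}\,\rho\Big(\frac1{\omega_j}+\frac1{\omega_k}\Big)\le\sqrt{\ell+1}\,\rho\,\Big(\frac{2(N-j-k)}N\Big)^\nu,$$
using $a_1^\nu+a_2^\nu\le(a_1+a_2)^\nu$ for $a_1,a_2\ge0$. Lemma 3 bounds the left side from below by $\mu\big((N-j-k)/N\big)^\nu\|P_{\mathbf V}f\|$. Maximizing over $f$ yields
$$\tau:=s_1(\hat{\mathbf V},\mathbf V)\le2^\nu\sqrt{\ell+1}\,\rho/\mu.\tag{7}$$

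It remains to convert (7) into a prediction error, by a short-window estimate of the kind proved in [5]. Let $\Pi$ delete the last output of a window of length $\ell+1$, and put
$$\gamma=\min\{\|\Pi v\|:v\in\mathbf V,\ \|v\|=1\}.$$
Then $\gamma\in(0,1]$ by the definition of the lag. Choose $K$ large enough that $\rho\le1/K$ implies $\tau\le\gamma/4$. Every unit $\hat v\in\hat{\mathbf V}$ then satisfies $\|\Pi\hat v\|\ge\gamma(1-\tau)-\tau\ge\gamma/2$. So the one-step predictor matrix $\hat S$ of $\hat{\mathbf V}$ is exact on $\hat{\mathbf V}$, and $\|\hat S\|\le2/\gamma$. Any $v\in\mathbf V$ is within $\tau\|v\|$ of $\hat{\mathbf V}$, so $\hat S\Pi v$ misses the last output of $v$ by at most $3\tau\|v\|/\gamma$.

Let $w\in\mathbf U$ be the trajectory that completes $b$. Appending one future output multiplies the norm of the known entries by at most $1/\gamma$, so $\|w\|\le\gamma^{-T_{\rm f}}\|b\|$. The norms $a_t$ of the successive prediction errors satisfy
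$$a_t\le\frac{3\tau}\gamma\|w\|+\frac2\gamma\sum_{s<t}a_s.\tag{8}$$
Induction gives $\sum_{t<T_{\rm f}}a_t\le\frac32(3/\gamma^2)^{T_{\rm f}}\tau\|b\|$. Together with (7), this proves (i). Among systems of a fixed type, the trajectories $g_i$ and the subspace $\mathbf V$ vary continuously, so $\mu$ and $\gamma$ are locally bounded away from zero.

*Parts (ii) and (iii).* Let $v_i$ and $v_i'$ be principal vectors of $\mathbf U$ and $\mathbf U_\epsilon$, ordered by decreasing angle. They form orthonormal bases, and $v_i^\top v_j'=0$ for $i\ne j$. Set
$$\hat{\mathbf U}=\operatorname{span}\{v_1',v_2,v_3',v_4,\dots\}.$$
Apart from zeros, the angles from $\hat{\mathbf U}$ to $\mathbf U$ are the odd-numbered angles between $\mathbf U$ and $\mathbf U_\epsilon$. Its angles to $\mathbf U_\epsilon$ are the even-numbered ones. Therefore
$$\max\{s_{k+1}(\hat{\mathbf U},\mathbf U),\ s_{k+1}(\hat{\mathbf U},\mathbf U_\epsilon)\}\le s_{2k+1}(\mathbf U_\epsilon,\mathbf U).\tag{9}$$
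By Lemma 4(c), the right side vanishes when $2k\ge N$.

Let $b$ consist of the zero initial trajectory and the input $(u_0,0,\dots,0)$, where $\|u_0\|=1$ and $\|\Delta u_0\|=\|\Delta\|$. This $b$ is admissible for both systems, and their first future outputs differ by $|\epsilon|\|\Delta\|$ in norm. Letting $\epsilon\to\infty$ outside the exceptional set of Lemma 4(b) proves (iii).

For (ii), choose $K_2\ge K_1$ so that $[0,1/K_2]$ contains no exceptional value. Put $\epsilon=\rho(\delta)/K_2$, which lies in this interval because $\rho(\delta)\le\delta_1\le1$. For $2k<N$, Lemma 4(c) bounds the right side of (9) by $\rho(\delta)/\omega_k\le\delta_{k+1}$. The outputs differ by at least $\|\Delta\|\rho(\delta)/K_2$. ∎

### E. Exact correction in polynomial time

Problem (3) is nonconvex, although its number of unknowns does not grow with $L$. For exact correction it can be avoided, and the estimate need not have the correct dimension. Following [9], let
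$$d_0(\hat{\mathbf U},\mathbf U)=\dim\hat{\mathbf U}+\dim\mathbf U-2\dim(\hat{\mathbf U}\cap\mathbf U).$$
This distance is unchanged by passing to orthogonal complements. For equal dimensions it is twice the number of nonzero angles, so that $\rho=0$ exactly when $d_0<L-\ell$.

For a real vector space $\mathcal A$ of polynomial rows, write $\mathcal A(\lambda)=\{f(\lambda):f\in\mathcal A\}$.

**Algorithm 1.** Fix $(p+1)L$ distinct real test points and set $\mathcal A=\hat{\mathbf U}^\perp$.

1. While some test point $\lambda$ has $\dim\mathcal A(\lambda)>p$, replace $\mathcal A$ by $\{f/(z-\lambda):f\in\mathcal A,\ f(\lambda)=0\}$.
2. Choose $p$ elements of $\mathcal A$ whose values at some test point are independent. Stack them as $[F_u\ F_y]$ and return $-F_y^{-1}F_u$.

**Theorem 2.** Consider the minimal system (1). Let $\hat{\mathbf U}\subseteq\mathbb R^{qL}$ be a subspace of any dimension with
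$$d_0(\hat{\mathbf U},\mathbf U)<L-\ell.$$
Then Algorithm 1, run in exact arithmetic, returns the transfer function of $\Sigma$. It takes a number of arithmetic operations polynomial in $q$ and $L$, and does not use $n$, $\ell$ or $c$. The radius is sharp: some subspace has $d_0=L-\ell$ to $\mathbf U$ and to the restricted behaviors of infinitely many other systems of the same type.

*Proof.* We show that after $j$ replacements, with $L'=L-j$,
$$d_0(\mathcal A,\mathcal B_{L'}^\perp)<L'-\ell.\tag{10}$$
This holds for $j=0$. Assume (10), which implies $L'>\ell$, and consider a replacement at $\lambda$.

By Lemma 1(b), the elements of $\mathcal B_{L'}^\perp$ are the sums $\sum_ia_iR_i$ with $\deg a_i<L'-\ell_i$. By Lemma 1(c), such a sum vanishes at $\lambda$ exactly when every $a_i$ does. The replacement operation therefore turns $\mathcal B_{L'}^\perp$ into $\mathcal B^\perp_{L'-1}$, lowering its dimension by $p$. It lowers $\dim\mathcal A$ by at least $p+1$. It turns $\mathcal I=\mathcal A\cap\mathcal B_{L'}^\perp$ into the intersection of the two new spaces, lowering its dimension by $\dim\mathcal I(\lambda)\le p$. Hence $d_0$ falls by at least $(p+1)+p-2p=1$, and (10) is preserved.

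In particular, there are fewer than $L$ replacements. Each takes polynomially many evaluations, rank computations and divisions.

At termination, every minor of size $p+1$ formed from elements of $\mathcal A$ vanishes at all test points. Its degree is less than $(p+1)L$, so it is zero. Thus the span of $\mathcal A$ over the field $\mathbb R(z)$ has dimension at most $p$.

On the other hand, (10) implies that $\mathcal I$ has codimension less than $L'-\ell$ in $\mathcal B_{L'}^\perp$. It therefore contains a nonzero element of each space $\{aR_i:\deg a<L'-\ell\}$. So the $\mathbb R(z)$-span of $\mathcal A$ is exactly the row space of $R$. A nonzero minor of size $p$ cannot vanish at every test point, so step 2 can be carried out. It gives $[F_u\ F_y]=\Lambda R$ for an invertible rational matrix $\Lambda$, and hence $-F_y^{-1}F_u=-R_y^{-1}R_u$.

For sharpness, the subspace $\mathbf W$ in (6) has $d_0(\mathbf W,\mathbf U_\epsilon)=N$ for every $\epsilon$. ∎

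Because $\Sigma$ is minimal, its transfer function determines $\mathbf U$, and so prediction is exact.

### F. A convex predictor

When only a small fraction of the angles are large, a convex program handles them together with many small ones. For $i=1,\dots,p$, let $\mathcal F_i$ be the set of $f\in\mathbb R^{q(\ell+1)}$ whose last output block equals $e_i$. Given $\eta>0$, choose
$$\hat f_i\in\arg\min_{f\in\mathcal F_i}\ \frac1N\|T_f\hat P\|_*+\eta\|f\|.\tag{11}$$
Compute $\hat y$ by solving $\hat f_i^\top w_{[t,t+\ell]}=0$ recursively for the future outputs. The analysis adapts the null-space argument for nuclear-norm recovery [17].

**Proposition 1.** Consider the minimal system (1), and let $0<\eta\le\eta_0:=\mu\gamma/(3\nu+3)$. There is $K'$, depending only on $\Sigma$, $T_{\rm f}$ and $\eta$, with the following property. If $\hat{\mathbf U}\in\mathrm{Gr}(qL,r)$ and an integer $k\ge0$ satisfy $2k+\sum_js_j\le\eta_0N/\sqrt{\ell+1}$, then every admissible $b$ satisfies
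$$\|\hat y-y_\Sigma(b)\|\le\frac{K'}N\Big(\sum_{j>k}s_j\Big)\|b\|.$$

*Proof.* The affine set $\mathcal F_i\cap\mathbf V^\perp$ is nonempty because $\Pi$ is injective on $\mathbf V$. Comparing (11) with a fixed element of this set bounds $\|\hat f_i\|$ in terms of $\Sigma$ and $\eta$. The point $f^\circ$ of the set nearest to $\hat f_i$ is then bounded as well.

The difference $g=\hat f_i-f^\circ$ has zero last output block, and is orthogonal to all elements of $\mathbf V^\perp$ with that property. Hence $g=\Pi^\top\Pi v$ for some $v\in\mathbf V$. Then $\|g\|^2=g^\top v\le\|P_{\mathbf V}g\|\,\|g\|/\gamma$, so $\|P_{\mathbf V}g\|\ge\gamma\|g\|$. Summing the bounds of Lemma 3 gives $\|T_gP\|_*\ge3\eta_0N\|g\|$.

Put $X=T_{f^\circ}\hat P$ and $Y=T_g\hat P$. Since $T_{f^\circ}P=0$ and $T_gP=YP+T_g(I-\hat P)P$,
$$\sigma_j(X)\le\sqrt{\ell+1}\,\|f^\circ\|s_j,\qquad\|Y\|_*\ge\Big(3\eta_0N-\sqrt{\ell+1}\sum_js_j\Big)\|g\|.$$
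Optimality in (11) and Mirsky's inequality [15, Sec. 3.4] give
$$\|X\|_*+\eta N\|g\|\ge\|X+Y\|_*\ge\sum_j|\sigma_j(X)-\sigma_j(Y)|\ge\|X\|_*+\|Y\|_*-2k\|Y\|-2\sum_{j>k}\sigma_j(X).$$
Using $\|Y\|\le\sqrt{\ell+1}\,\|g\|$ and the hypothesis, we obtain
$$\eta_0N\|g\|\le2\sqrt{\ell+1}\,\|f^\circ\|\sum_{j>k}s_j.$$
Finally, $|\hat f_i^\top v|\le\|g\|\|v\|$ for all $v\in\mathbf V$, and $\hat f_i$ is bounded. A recursion of the form (8) completes the proof. ∎

## IV. Numerical Example

Take the delay $y(t+1)=u(t)$ with $T_{\rm ini}=3$ and $T_{\rm f}=1$, so that $n=\ell=c=1$ and $N=3$. Let $\hat{\mathbf U}$ be defined by the corrupted equations
$$y(t+1)-u(t)=\alpha_t\,y(3),\qquad t=0,1,2.$$
The corruption has rank one, so at most one principal angle is nonzero and $d_0\le2<N$.

Let $b$ have $u(2)=1$ and all other entries zero. The true output is $y(3)=1$. For $\alpha\neq(0,0,1)$, a least-squares calculation shows that the subspace predictor returns
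$$\frac{1-\alpha_2}{(1-\alpha_2)^2+(\alpha_0^2+\alpha_1^2)/2}.$$
For $\alpha=(0,0,1-\epsilon)$ this equals $1/\epsilon$, which is unbounded. For $\alpha=(2,2,2)$ it equals $-1/5$. In the second case all three equations are wrong, and the gap takes its maximal value $1$.

Theorem 2 corrects every such perturbation. For $\alpha=(2,2,2)$, the space $\hat{\mathbf U}^\perp$ is spanned by $f_t=[-z^t,\ z^{t+1}-2z^3]$. At the test point $\lambda=-1$ these rows take the values $[-1,1]$, $[1,3]$ and $[-1,1]$, which span a space of dimension $2>p$. The combinations that vanish there are the multiples of $f_2-f_0=(z^2-1)[-1,\ z]$. After this one replacement, Algorithm 1 returns $1/z$, the true transfer function.

## V. Conclusion

For minimal systems and exact initial trajectories, the weighted minimum (2) of the principal angles determines, whenever it is small, the best worst-case prediction error up to a constant independent of $T_{\rm ini}$. The lag fixes how many angles may be arbitrary. The sum of the lag and the controllability index fixes how fast the sensitivity grows near that limit. Exact correction is possible in polynomial time up to the limit, and stable correction is possible by convex programming up to a system-dependent fraction of it. We have not found a convex method that is stable all the way to the limit, and we have not optimized the dependence of the constants on $T_{\rm f}$.
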